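\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Trl}{T_{\mathrm{rl}}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\DeclareMathOperator{\osc}{osc}

\title{On the Inherent Privacy of Discrete Diffusion Models:\\
A Short Proof via Posterior Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models (DDMs) are used to synthesize categorical data, and
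their samples carry information about individual training records. Wei et al.\
(2024) bounded this leakage in terms of per-instance differential privacy
(pDP). Their proof splits the forward distribution into three parts and
balances the parts with data-dependent radii. We give a short, self-contained
proof of their theorem that needs no such partition. The leakage at a noisy
state is at most a fixed multiple of the posterior probability that the state
came from the protected record, and in a dataset of $s+1$ records this
probability has mean $1/(s+1)$. The argument gives a stronger bound, which has
no radii, one main term instead of two, and explicit error constants. The
original theorem follows from it by a counting estimate.
\end{abstract}

\section{Introduction}
Tables of categorical records in medicine and finance are often too sensitive
to share, and a curator may prefer to publish samples from a generative model.
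Discrete diffusion models (DDMs) \citep{hoogeboom,austin} are a natural choice.
They corrupt the entries of a record with independent noise and learn to
reverse the corruption step by step. Since diffusion models can reproduce their
training data \citep{carlini}, the curator needs to know how much the samples
reveal about each record.

\citet{wei} addressed this question with per-instance differential privacy
(pDP) \citep{wang}. Their main theorem bounds the leakage of a record $\vv^*$
by a sum over generation steps, with terms that depend on the similarity of
$\vv^*$ to the other $s$ records. Their proof reduces the problem to an expected
Kullback--Leibler (KL) divergence between two reverse kernels. It then bounds
the divergence at each state by a case analysis, averages the bound using a
three-part partition, binomial tail estimates and several radii, and treats a
change-of-measure remainder separately. These three tasks occupy their
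Appendices J.4--J.6 and L and much of their Appendix K.

In this paper, we show that the averaging follows from Bayes' rule. Let
$w(\xx)$ be the posterior probability that the noisy state $\xx$ was diffused
from $\vv^*$. The divergence at $\xx$ is at most $w(\xx)\Lambda_t$, where
$\Lambda_t$ does not depend on $\xx$. A posterior probability averages to the
prior probability, so
\[
  \EE\, w(\vv_t)=\frac1{s+1}
\]
for every dataset and every noise level. There is therefore no need to locate
the states at which the leakage is large. A small variant of this identity
handles both adjacent datasets at once, and the remainder disappears together
with the partition, the tail estimates and the radii. We also replace the case
analysis by two short computations.

We obtain a radius-free bound (Theorem~\ref{thm:new}) that implies the theorem
of Wei et al.\ (Theorem~\ref{thm:main}) under the same assumptions. The only
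outside facts used are the chain rule, the data processing inequality and
Pinsker's inequality for KL divergence \citep{cover}.

\subsection{More Related Work}
Work on the privacy of generative models falls into two groups.
\textbf{(a) Inherent guarantees.} \citet{lin} studied samples from GANs, and
the passage from symmetric KL divergence to privacy (Lemma~\ref{lm:dp}) comes
from their work. The closest work to ours is \citet{wei}, and we know of no
other proof of their theorem. We keep their reduction to per-step divergences
and their idea of bounding a symmetric divergence by a total variation distance
times the range of a log-likelihood ratio. Their pointwise bound already
contains $w$, written as $1/(1+\zeta)$, but they bound it by its worst value on
each part of their partition. Our contribution is to integrate it
(Lemma~\ref{lm:average}), to show that this implies their bound
(Lemma~\ref{lm:radius}), and to shorten the remaining steps.
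\textbf{(b) Modified mechanisms.} \citet{dockhorn} train diffusion models
privately, and \citet{cheng} analyze a Gaussian sampler with a clipped empirical
denoiser. \citet{dime,doalabi} write the ideal Gaussian denoiser in terms of
posterior weights, in order to study membership inference and to calibrate
added noise. The second paper uses the Gaussian analogue of our deletion
identity \eqref{eq:delete}. These works do not treat the DDM bound.

Finally, Lemma~\ref{lm:bridge} uses Doeblin's classical minorization argument;
see \citet{balle} for other uses of it in privacy.

\section{Preliminaries}
Records lie in $[k]^n$ with $k\ge2$, and $\vv^i$ is the $i$-th entry of $\vv$.
Datasets are multisets. We fix a dataset $\VV_0$ of size $s+1\ge2$ and a record
$\vv^*\in\VV_0$, and obtain $\VV_1$ by deleting one copy of $\vv^*$.

\medskip\noindent\textbf{Per-instance Differential Privacy.}
This notion imposes the inequality of differential privacy \citep{dwork} on a
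single pair of datasets.
\begin{definition}[$(\epsilon,\delta)$-pDP \citep{wang}]
A mechanism $\MM$ is $(\epsilon,\delta)$-pDP with respect to $(\VV_0,\vv^*)$ if
$\Pr[\MM(\VV_\lambda)\in O]\le e^\epsilon\Pr[\MM(\VV_{1-\lambda})\in O]+\delta$
for every event $O$ and both $\lambda\in\{0,1\}$.
\end{definition}

\noindent\textbf{Discrete Diffusion Models.}
Fix diffusion coefficients $\alpha_1,\dots,\alpha_T\in(0,1)$. Put
$\bar\alpha_t=\alpha_1\cdots\alpha_t$, $\bar\alpha_0=1$, and
\[
 \mu_t^+=\frac{1+(k-1)\alpha_t}{k},\quad \mu_t^-=\frac{1-\alpha_t}{k},\quad
 \bar\mu_t^+=\frac{1+(k-1)\bar\alpha_t}{k},\quad
 \bar\mu_t^-=\frac{1-\bar\alpha_t}{k}.
\]
The $k\times k$ matrix $Q_t$ has $\mu_t^+$ on the diagonal and $\mu_t^-$
elsewhere. The product $\bar Q_t=Q_1\cdots Q_t$ has the same form with
$\bar\mu_t^\pm$. The \textbf{forward process} $q$ draws $\vv_0$ uniformly from
the dataset and applies $Q_1,\dots,Q_T$ independently to each entry. The
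\textbf{reverse process} $p_\phi$ draws $\vv_T$ uniformly from $[k]^n$ and uses
a trained denoiser $p_\phi(\vv_0^i\mid\vv_t)$ to make the transitions
\[
 p_\phi(\vv_{t-1}\mid\vv_t)=\prod_{i=1}^n\sum_{l=1}^k
 q(\vv_{t-1}^i\mid\vv_t^i,\vv_0^i=l)\;p_\phi(\vv_0^i=l\mid\vv_t).
\]

\noindent\textbf{Other Notations.}
Let $R_t=\mu_t^+/\mu_t^-$ and $\bar R_t=\bar\mu_t^+/\bar\mu_t^-$, so that
$\bar R_0=\infty$. We write $\bar\omega$ for Hamming distance and $N_\eta$ for
the number of $\vv\in\VV_1$ with $\bar\omega(\vv,\vv^*)\le\eta$. Total variation
is half the $\ell_1$ distance. The similarities of $\vv^*$ to the other records
are
\[
 S_t=\sum_{\vv\in\VV_1}\bar R_t^{-\bar\omega(\vv,\vv^*)}\le s,\qquad
 S_t^i=\sum_{\vv\in\VV_1:\ \vv^i=\vv^{*i}}\bar R_t^{-\bar\omega(\vv,\vv^*)}.
\]
Finally, set
\begin{gather*}
 A_t=\frac{\bar\alpha_{t-1}-\bar\alpha_t}{k\bar\mu_t^+\bar\mu_t^-}
    =\frac{\bar\mu_{t-1}^+}{\bar\mu_t^+}-\frac{\bar\mu_{t-1}^-}{\bar\mu_t^-},
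 \qquad \theta_t=\mu_t^+A_t,\qquad M_t=\bar R_{t-1}\bar R_t,\\
 L_t^i=\log\Bigl(1+\frac{\bar R_{t-1}^2-1}{\bar R_{t-1}^2S_t^i+S_t+1}\Bigr),
 \qquad \Lambda_t=\theta_t\sum_{i=1}^nL_t^i .
\end{gather*}
At $t=1$ we have $\theta_1=1$, and $L_1^i$ takes its limiting value
$\log(1+1/S_1^i)$, which is infinite if $S_1^i=0$.

\section{Main Results}
\subsection{Inherent Privacy Guarantees of DDMs}
The mechanism $\MM_{\Trl}(\VV;m)$ runs the reverse process trained on $\VV$
independently $m$ times and releases the $m$ states at time
$\Trl\in\{0,\dots,T\}$. We make the two assumptions of \citet{wei}.

\begin{assumption}[\textbf{Denoiser accuracy}]\label{as:train}
$\KL\bigl(q(\vv_0^i\mid\vv_t)\,\|\,p_\phi(\vv_0^i\mid\vv_t)\bigr)\le\gamma_t$
for all $t\in[T]$, $i\in[n]$ and $\vv_t\in[k]^n$.
\end{assumption}
\begin{assumption}[\textbf{Closeness of the marginals}]\label{as:gap}
$\TV{q(\vv_t)-p_\phi(\vv_t)}\le\tilde\gamma_t$ for all $t\in[T]$.
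\end{assumption}

\begin{theorem}[\textbf{Inherent pDP Guarantees}; {\citealp[Theorem 1]{wei}}]
\label{thm:main}
Let the models trained on $\VV_0$ and $\VV_1$ satisfy
Assumptions~\ref{as:train} and~\ref{as:gap}, and fix $\epsilon>0$. Then
$\MM_{\Trl}(\cdot\,;m)$ is $(\epsilon,\delta)$-pDP with respect to
$(\VV_0,\vv^*)$, with
\begin{equation}\label{eq:main}
 \delta\le\frac{m}{\epsilon(1-e^{-\epsilon})}\sum_{t=\Trl+1}^T\biggl[
 \min\Bigl\{\frac{4N_{(1+c_t^*)\eta_t}}{s},1\Bigr\}\frac{n}{s^{\psi_t}}
 +\frac{n(1-1/\bar R_{t-1})}{s^2}
 +\mathcal O\bigl(\sqrt{\gamma_t}+\tilde\gamma_t\bigr)\biggr].
\end{equation}
Here $n/s^{\psi_t}=A_t\sum_iL_t^i/(1+S_t)$. With
$\vartheta(\eta)=(s-N_\eta)/N_\eta$ and $\beta_t=n(1-\bar\mu_t^+)$, the numbers
$\eta_t\in[n]$ and
$c_t^*\in\{0,\frac1{\eta_t},\dots,\frac{n-\eta_t}{\eta_t}\}$ are the smallest
solutions of
\begin{equation}\label{eq:radii}
 \eta_t\ge\frac{\log\vartheta(\eta_t)}{\log(1/\beta_t)}
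 +\Bigl(\frac{\log(\vartheta(\eta_t)A_ts^{\psi_t})}{2\log\bar R_t}-2\Bigr)_+,
 \qquad
 c_t^*\ge\frac{\frac1{\eta_t}\log\vartheta((1+c_t^*)\eta_t)+\frac32}
 {\log(1/\mu_t^-)-1}.
\end{equation}
\end{theorem}

\noindent\textbf{Reading the Statement.}
Wei et al.\ start the sum at $t=\Trl$. The extra term is nonnegative, or
undefined when $\Trl=0$, and we do not need it. The implied constants depend
only on $n$, $k$ and the diffusion coefficients, and at $t=1$ also on the given
$\epsilon$.

The denominator $\log(1/\beta_t)$ is negative when $\beta_t>1$. In the
derivation of \eqref{eq:radii} \citep[Appendix J.5]{wei} it is the
\emph{clipped} quantity $\log(1/\min\{\beta_t,1\})$, so that for $\beta_t\ge1$
the condition forces $\vartheta(\eta_t)\le1$. We prove the theorem under both
readings. With the clipped denominator, the error term is the explicit $e_t$
below (Appendix~\ref{app:main}). With the denominator as printed, we obtain a
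larger implied constant if some $\beta_t$ exceeds $1$
(Appendix~\ref{app:literal}). Both versions follow from the next theorem.

\begin{theorem}[\textbf{Radius-free pDP Guarantees}]\label{thm:new}
Under the hypotheses of Theorem~\ref{thm:main}, $\MM_{\Trl}(\cdot\,;m)$ is
$(\epsilon,\delta)$-pDP with respect to $(\VV_0,\vv^*)$, with
\begin{equation}\label{eq:new}
 \delta\le\frac{m}{\epsilon(1-e^{-\epsilon})}\sum_{t=\Trl+1}^T
 \biggl[\frac{\Lambda_t}{\max\{s,1+S_t\}}+e_t\biggr],
\end{equation}
where $e_t=2n\bigl(\theta_tM_t\sqrt{2\gamma_t}+\tilde\gamma_t\log M_t\bigr)$ for
$t\ge2$, and
$e_1=n\epsilon\sinh(\epsilon)\sqrt{2\gamma_1}+2\Lambda_1\tilde\gamma_1$.
\end{theorem}

\noindent\textbf{Discussion on the Error Term.}
The shorter proof does not enlarge the error. The error per step in
\citet[Appendix A.3]{wei} is
\[
 n\Bigl(k\,\frac{\mu_t^+\bar\mu_{t-1}^+}{\bar\mu_t^+}\,R_t\bar R_{t-1}
 \sqrt{2\gamma_t}+2\tilde\gamma_t\log(R_t\bar R_{t-1})\Bigr).
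\]
For $t\ge2$ this is at least $e_t$, because $k\ge2$, $R_t\ge\bar R_t$ and
$\mu_t^+\bar\mu_{t-1}^+/\bar\mu_t^+\ge\theta_t$. At $t=1$ their constants are
infinite. Ours are bounded independently of the data whenever the main term is
finite, since then $S_1^i\ge\bar R_1^{-n}$ and
$\Lambda_1\le n\log(1+\bar R_1^n)$.

Any finite constant at $t=1$ must depend on $\epsilon$. To see this, let $n=1$
and let all records equal $1$. Take exact denoisers, except that at $t=1$ the
one for $\VV_0$ outputs $2$ with probability $1-e^{-\gamma_1}$. Then
Assumption~\ref{as:train} holds, and a release at time $0$ has
$\delta\ge1-e^{-\gamma_1}$ however large $\epsilon$ is.

\subsection{Impact of the Noise Level and the Dataset on the Bound}
\textbf{Noise Level.} For $t\ge2$, the definition of $L_t^i$ and the inequality
$S_t\ge s\bar R_t^{-n}$ give
\[
 \frac{\Lambda_t}{s}\le n\theta_t\min\Bigl\{\frac{2\log\bar R_{t-1}}{s},\
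 \frac{(\bar R_{t-1}^2-1)\bar R_t^n}{s^2}\Bigr\}.
\]
This shows directly the transition described by Wei et al., from order $1/s^2$
at noisy steps to order $1/s$ at nearly clean ones.

\medskip\noindent\textbf{Dataset.} For fixed $s$, the main term of
\eqref{eq:new} depends on the data only through $S_t$ and the $S_t^i$, and it
decreases as they grow. It can be much smaller than its counterpart in
\eqref{eq:main}. If $t\ge2$ and every record of $\VV_1$ is at distance $n$ from
$\vv^*$, then $\eta_t=n$, and the ratio of the two is at most
$1/s+\bar R_t^{-n}$ by \eqref{eq:compare} below.

\section{Conclusion}
The pDP guarantee of DDMs rests on two facts. Deleting a record changes each
reverse kernel in proportion to the posterior weight of that record, and this
weight has mean $1/(s+1)$. Using both gives a short proof of the theorem of
\citet{wei} and a sharper bound that can be evaluated without a search for
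radii.

\section{Limitations and Future Work}
\begin{itemize}
\item We keep Assumptions~\ref{as:train} and~\ref{as:gap}. The error terms need
not decrease with $s$ and may exceed the main term. It would be useful to
remove Assumption~\ref{as:gap}.
\item Lemma~\ref{lm:average} uses little about the forward process, but
Lemmas~\ref{lm:bridge} and~\ref{lm:point} rely on the uniform kernel. We have not
treated masked or Gaussian diffusion.
\end{itemize}

\appendix
\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:new}}\label{app:main}
\subsection{Notations}
For distributions $P,P'$ on a finite set, let
\[
 J(P,P')=\KL(P\|P')+\KL(P'\|P)=\sum(P-P')\log(P/P').
\]
Write $\osc f=\max f-\min f$. Subtracting from $f$ the midpoint of its range
shows that
\begin{equation}\label{eq:osc}
 \Bigl|\sum(P-P')f\Bigr|\le\TV{P-P'}\,\osc f .
\end{equation}

Fix $t$. Let $q_\lambda$ and $p_\lambda$ be the laws of $\vv_t$ in the forward
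and reverse processes for $\VV_\lambda$, and let $q_*$ be the forward law
started at $\vv^*$. Then $(s+1)q_0=q_*+sq_1$, and the \emph{posterior weight} of
the deleted record is
\[
 w(\xx)=\frac{q_*(\xx)}{q_*(\xx)+sq_1(\xx)}=\frac{q_*(\xx)}{(s+1)q_0(\xx)}.
\]
Given a state $\xx$ and an entry $i$, define for $l\in[k]$ and for a
distribution $\pi$ on $[k]$
\[
 \tau_l(y)=q(\vv_{t-1}^i=y\mid\vv_t^i=\xx^i,\vv_0^i=l)
 =\frac{\bar Q_{t-1}(l,y)\,Q_t(y,\xx^i)}{\bar Q_t(l,\xx^i)},\qquad
 \tau_\pi=\sum_l\pi(l)\tau_l .
\]
Let $\pi_\lambda$ and $\hat\pi_\lambda$ be the exact and learned laws of
$\vv_0^i$ given $\vv_t=\xx$ for the dataset $\VV_\lambda$. The exact and learned
reverse kernels of entry $i$ are $P_\lambda^i=\tau_{\pi_\lambda}$ and
$\hat P_\lambda^i=\tau_{\hat\pi_\lambda}$; we suppress their dependence on
$\xx$. Put
\[
 D_t=\sum_{\lambda=0}^1\EE_{\xx\sim q_\lambda}\sum_{i=1}^n
 \KL(P_\lambda^i\|P_{1-\lambda}^i),\qquad
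 \hat D_t=\sum_{\lambda=0}^1\EE_{\xx\sim p_\lambda}\sum_{i=1}^n
 \KL(\hat P_\lambda^i\|\hat P_{1-\lambda}^i).
\]

\subsection{Main Proof}
Steps 1 and 2 reduce the problem to $D_t$, Steps 3 and 4 bound $D_t$, and
Step 5 deduces Theorem~\ref{thm:main}. All lemmas are proved in
Appendix~\ref{app:lemmas}.

\medskip\noindent\textbf{Step 1: Reducing pDP to Per-step Divergences.}
\begin{lemma}\label{lm:dp}
For every event $O$,
$P(O)\le e^\epsilon P'(O)+J(P,P')/(\epsilon(1-e^{-\epsilon}))$.
\end{lemma}
By data processing, the divergence between the two releases is at most that
between the trajectories producing them. The $m$ trajectories are independent,
both processes start from the uniform law, and each transition is a product
over entries. The chain rule and Lemma~\ref{lm:dp} therefore give pDP with
\begin{equation}\label{eq:chain}
 \delta\le\frac{m}{\epsilon(1-e^{-\epsilon})}\sum_{t=\Trl+1}^T\hat D_t .
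\end{equation}

\noindent\textbf{Step 2: Passing to the Exact Kernels.}
\begin{lemma}\label{lm:bridge}
For distributions $\pi,\pi'$ on $[k]$, we have
$\TV{\tau_\pi-\tau_{\pi'}}\le\theta_t\TV{\pi-\pi'}$. If $t\ge2$, then also
$0<\tau_\pi\le M_t\tau_{\pi'}$.
\end{lemma}
\begin{lemma}\label{lm:error}
For $t\ge2$, $\hat D_t\le D_t+e_t$.
\end{lemma}

\noindent\textbf{Step 3: Factoring Out the Posterior Weight.}
\begin{lemma}\label{lm:point}
For every $t\ge1$ and every state $\xx$,
$\sum_iJ(P_0^i,P_1^i)\le w(\xx)\Lambda_t$.
\end{lemma}

\noindent\textbf{Step 4: Averaging the Posterior Weight.}
\begin{lemma}\label{lm:average}
$\sum_{\xx}w(\xx)\max\{q_0(\xx),q_1(\xx)\}\le1/\max\{s,1+S_t\}$.
\end{lemma}
Since KL divergences are nonnegative, Lemmas~\ref{lm:point}
and~\ref{lm:average} give
\begin{equation}\label{eq:core}
 D_t\le\sum_{\xx}\max\{q_0(\xx),q_1(\xx)\}\sum_{i=1}^nJ(P_0^i,P_1^i)
 \le\frac{\Lambda_t}{\max\{s,1+S_t\}}.
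\end{equation}
With \eqref{eq:chain} and Lemma~\ref{lm:error}, this proves
Theorem~\ref{thm:new} for $\Trl\ge1$.

For $\Trl=0$ we may assume $\Lambda_1<\infty$. Apply \eqref{eq:chain} to the
mechanism $\MM'$ that uses the exact kernels at $t=1$ and the learned kernels at
all other steps. The terms with $t\ge2$ are unchanged. At $t=1$, each function
$\xx\mapsto\sum_i\KL(P_\lambda^i\|P_{1-\lambda}^i)$ takes values in
$[0,\Lambda_1]$ by Lemma~\ref{lm:point}. By \eqref{eq:osc} and
Assumption~\ref{as:gap}, the term for $t=1$ is thus at most
$D_1+2\Lambda_1\tilde\gamma_1$. Assumption~\ref{as:train} and Pinsker's
inequality let us couple each of the $mn$ final entries of $\MM_0$ and $\MM'$
with failure probability at most $\sqrt{\gamma_1/2}$. Passing from $\MM'$ to
$\MM_0$ therefore adds to $\delta$ at most
\[
 (1+e^\epsilon)\,mn\sqrt{\gamma_1/2}
 =\frac{m}{\epsilon(1-e^{-\epsilon})}\;n\epsilon\sinh(\epsilon)\sqrt{2\gamma_1}.
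\]
Together with \eqref{eq:core}, this completes the proof of
Theorem~\ref{thm:new}.\qed

\medskip\noindent\textbf{Step 5: Recovering the Radii.}
\begin{lemma}\label{lm:radius}
If $\eta_t\in[n]$ satisfies the first inequality in \eqref{eq:radii} with the
clipped denominator, then $1+S_t\le3N_{\eta_t}$.
\end{lemma}
By the definition of $\psi_t$,
\begin{equation}\label{eq:compare}
 \frac{\Lambda_t}{\max\{s,1+S_t\}}
 =\mu_t^+\min\Bigl\{\frac{1+S_t}{s},1\Bigr\}\frac{n}{s^{\psi_t}} .
\end{equation}
We have $\mu_t^+\le1$, and Lemma~\ref{lm:radius} gives
$1+S_t\le4N_{(1+c_t^*)\eta_t}$ for every $c_t^*\ge0$. Hence \eqref{eq:compare}
is at most the first term in the bracket of \eqref{eq:main}. The second term
there is nonnegative, so Theorem~\ref{thm:main} holds with the clipped
denominator and error term $e_t$.\qed

\section{Main Lemmas and Their Proofs}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lm:dp}}
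Let $B=\{P>e^\epsilon P'\}$. Every summand of $J$ is nonnegative, so
\[
 J(P,P')\ge\sum_B(P-P')\log(P/P')\ge\epsilon(1-e^{-\epsilon})P(B).
\]
Now use $P(O)\le e^\epsilon P'(O)+P(B)$.\qed

\subsection{Proof of Lemma~\ref{lm:bridge}}
Write $z=\xx^i$ and let $l\ne z$. The formula for $\tau_l$ gives
$\tau_l(z)=\tau_z(z)-\theta_t$, and
$\tau_l(y)\ge\bar\mu_{t-1}^-\mu_t^-/\bar\mu_t^+=\tau_z(y)$ for $y\ne z$. Thus
$\tau_1,\dots,\tau_k$ all dominate the nonnegative measure
$\nu=\tau_z-\theta_t\mathbf 1_z$, where $\mathbf 1_z$ is the point mass at $z$.
Each $\tau_l-\nu$ has mass $\theta_t$, so the first claim follows from
\[
 \tau_\pi-\tau_{\pi'}=\sum_l\bigl(\pi(l)-\pi'(l)\bigr)(\tau_l-\nu).
\]
For $t\ge2$ the same formula gives
$0<\tau_l\le\bar R_{t-1}\bar R_t\,\tau_{l'}$ for all $l,l'$. Averaging over
$l\sim\pi$ and $l'\sim\pi'$ gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lm:error}}
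Assumption~\ref{as:train}, Pinsker's inequality and Lemma~\ref{lm:bridge} give
$\|\hat P_\lambda^i-P_\lambda^i\|_{\mathrm{TV}}\le\theta_t\sqrt{\gamma_t/2}$.
Move $(P,P')$ linearly, in unit time, from $(P_\lambda^i,P_{1-\lambda}^i)$ to
$(\hat P_\lambda^i,\hat P_{1-\lambda}^i)$. Both distributions remain mixtures of
the $\tau_l$, so $1/M_t\le P/P'\le M_t$ throughout. By \eqref{eq:osc}, the
derivative of $\KL(P\|P')$ is
\[
 \sum\dot P\log\frac{P}{P'}-\sum\dot P'\,\frac{P}{P'}
 \le(2\log M_t+M_t)\,\theta_t\sqrt{\gamma_t/2}
 \le\theta_tM_t\sqrt{2\gamma_t}.
\]
This bounds the cost of replacing the learned kernels by the exact ones. Since
$0\le\KL(P_\lambda^i\|P_{1-\lambda}^i)\le\log M_t$, replacing $p_\lambda$ by
$q_\lambda$ then costs at most $\tilde\gamma_t\log M_t$, by \eqref{eq:osc} and
Assumption~\ref{as:gap}. Sum over the $2n$ pairs $(\lambda,i)$.\qed

\subsection{Proof of Lemma~\ref{lm:point}}
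Fix $i$. By Bayes' rule,
\begin{equation}\label{eq:delete}
 \pi_0=(1-w(\xx))\,\pi_1+w(\xx)\,\mathbf 1_{\vv^{*i}},
\end{equation}
so Lemma~\ref{lm:bridge} gives $\TV{P_0^i-P_1^i}\le\theta_tw(\xx)$. By
\eqref{eq:osc}, it remains to show that $\osc\log(P_0^i/P_1^i)\le L_t^i$. Define
\begin{equation}\label{eq:Z}
 Z(\vv)=\prod_{j\ne i}\frac{\bar Q_t(\vv^j,\xx^j)}{\bar Q_t(\vv^{*j},\xx^j)}
 \ \ge\ \bar R_t^{-\bar\omega(\vv,\vv^*)} .
\end{equation}
The inequality holds because a factor equals $1$ if $\vv^j=\vv^{*j}$ and is at
least $1/\bar R_t$ otherwise. Let $a$ and $b$ be the sums of $Z(\vv)$ over the
$\vv\in\VV_1$ with $\vv^i=\vv^{*i}$ and with $\vv^i\ne\vv^{*i}$, respectively.
Then $a\ge S_t^i$ and $a+b\ge S_t$. As a function of $y$,
\begin{equation}\label{eq:prop}
 P_\lambda^i(y)\ \propto\ Q_t(y,\xx^i)\sum_{\vv\in\VV_\lambda}
 Z(\vv)\,\bar Q_{t-1}(\vv^i,y).
\end{equation}

Let $t\ge2$ and $\rho=\bar R_{t-1}$. Since $Z(\vv^*)=1$, the ratio
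$P_0^i/P_1^i$ is proportional to $1+1/h$, where
\[
 h(y)=\sum_{\vv\in\VV_1}Z(\vv)
 \frac{\bar Q_{t-1}(\vv^i,y)}{\bar Q_{t-1}(\vv^{*i},y)}
 \in[\,a+b/\rho,\ a+\rho b\,].
\]
Its maximum divided by its minimum is therefore at most
\[
 \frac{1+1/(a+b/\rho)}{1+1/(a+\rho b)}
 =1+\frac{(\rho^2-1)\,b}{(\rho a+b)(1+a+\rho b)}
 \le1+\frac{\rho^2-1}{\rho^2a+(a+b)+1}\le e^{L_t^i},
\]
where we used $(\rho a+b)(1+a+\rho b)\ge\rho^2ab+b(1+a+b)$.

For $t=1$ we may assume $S_1^i>0$. Since $\bar Q_0=I$, \eqref{eq:prop} shows
that $P_0^i$ and $P_1^i$ have the same support. On it, their ratio is
proportional to $1+\mathbf 1_{\vv^{*i}}(y)/a$. The oscillation of its logarithm
is at most $\log(1+1/a)\le L_1^i$.\qed

\subsection{Proof of Lemma~\ref{lm:average}}
Since $s\max\{q_0,q_1\}\le q_*+sq_1$, we have $w\max\{q_0,q_1\}\le q_*/s$.
Summing over $\xx$ gives the bound $1/s$.

For the other bound it suffices to show $w\max\{q_0,q_1\}\le q_0/(1+S_t)$. The
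estimate \eqref{eq:Z} also holds for the product over all $j$, so
$sq_1/q_*\ge S_t$ and $w\le1/(1+S_t)$. This settles the states with
$q_1\le q_0$. At the other states $q_1>q_*$, so
$q_0\ge(q_1+q_*)/2\ge\sqrt{q_1q_*}$, and
\[
 wq_1=\frac{q_1q_*}{(s+1)q_0}\le\frac{q_0}{s+1}\le\frac{q_0}{1+S_t},
\]
as required.\qed

\subsection{Proof of Lemma~\ref{lm:radius}}
Write $\eta=\eta_t$. If $N_\eta=s$, then $1+S_t\le2s$ and we are done. Otherwise
$1\le\eta<n$, and hence
\[
 \beta_t=n(k-1)\bar\mu_t^-\ge k\bar\mu_t^-\ge1/\bar R_t .
\]
Dropping the positive part in \eqref{eq:radii} gives
$\vartheta(\eta)\le\min\{\beta_t,1\}^{-\eta}\le\bar R_t^{\eta}$. Thus
$N_\eta\ge1$ and $S_t\le N_\eta+(s-N_\eta)\bar R_t^{-\eta}\le2N_\eta$.\qed

\section{The Condition on $\eta_t$ with a Negative Denominator}
\label{app:literal}
The two readings of \eqref{eq:radii} agree when $\beta_t\le1$. Here we take the
denominator as printed at the steps with $\beta_t>1$.

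\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main} under This Reading.}
Fix such a step and let $r=(1+c_t^*)\eta_t\ge1$. We have $N_r\ge1$, since
$\vartheta(r)$ is defined. If $4N_r\ge s$ or $\Lambda_t=\infty$, then
\eqref{eq:compare} is again at most the first term of \eqref{eq:main}.
Otherwise, more than $3s/4$ records of $\VV_1$ differ from $\vv^*$ in at least
two entries. So in some entry $i$, a fraction $f\ge1/n$ of the records differ
from $\vv^*$. The two forward processes give the event $\{\vv_T^i=\vv^{*i}\}$
probabilities that differ by $\bar\alpha_Tf/(s+1)$. Both laws of $\vv_T$ are
within $\tilde\gamma_T$ of the uniform law, so this difference is at most
$2\tilde\gamma_T$. Consequently
\[
 \frac{\Lambda_t}{s}\le\frac{4n\Lambda_t}{\bar\alpha_T}\,\tilde\gamma_T .
\]
Here $\Lambda_t\le2n\log\bar R_{t-1}$ for $t\ge2$, and
$\Lambda_1\le n\log(1+\bar R_1^n)$. The main term of \eqref{eq:new} at this step
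is therefore absorbed by the term $\mathcal O(\tilde\gamma_T)$ of
\eqref{eq:main}, with a constant independent of the dataset and its size.\qed

\medskip\noindent\textbf{Why the Error Term Is Needed Here.}
With negative denominators, the main terms of \eqref{eq:main} can have the wrong
order. Take $T=m=1$, $\Trl=0$, $k=2$, $n=3$, $\alpha_1=1/4$ and exact denoisers.
Let $\vv^*=(2,2,2)$, and let $\VV_1$ consist of one copy of $\vv^*$ and $s-1$
copies of $(1,1,1)$. Then $\beta_1=9/8$, $\bar R_1=5/3$, $\vartheta(1)=s-1$,
$s^{\psi_1}=\Theta(s)$ and $\log(1/\mu_1^-)<1$. For large $s$ the printed
conditions admit $\eta_1=1$ and $c_1^*=0$, so the main terms are
$\mathcal O(1/s^2)$. However, the first entry of the output equals $2$ with
probability $(2c+o(1))/s$ under $\VV_0$ and $(c+o(1))/s$ under $\VV_1$, for a
constant $c>0$. Hence $\delta=\Omega(1/s)$ when $\epsilon<\log2$. Any proof
under this reading must therefore charge the leakage to the error term. For
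numerical use, one should take the clipped condition or
Theorem~\ref{thm:new}.

\end{document}
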